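\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\def\pdH{{\cal H}^+(p)}
\def\bSigma{{\boldsymbol\Sigma}}
\def\bA{{\boldsymbol A}}
\def\bB{{\boldsymbol B}}
\def\bI{{\boldsymbol I}}
\def\bL{{\boldsymbol L}}
\def\bP{{\boldsymbol P}}
\def\bQ{{\boldsymbol Q}}
\def\bS{{\boldsymbol S}}
\def\bT{{\boldsymbol T}}
\def\bU{{\boldsymbol U}}
\def\bV{{\boldsymbol V}}
\def\bW{{\boldsymbol W}}
\def\bX{{\boldsymbol X}}
\def\bZ{{\boldsymbol Z}}
\def\hP{\hat{\bP}}
\def\mS{\bar{\bS}}
\def\Fr{{\rm Fr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ibias}{ibias}
\DeclareMathOperator{\Rr}{Rr}
\DeclareMathOperator{\Lmap}{Lmap}

\begin{document}

\title{A Short Derivation of the Intrinsic Bias of the Sample Fr{\'e}chet Mean and Sample Mean of Complex Wishart Matrices}
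\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhuang and Walden found the intrinsic bias of the sample Fr{\'e}chet mean of $N$ complex Wishart matrices, and showed that for $N\geq2$ it exceeds that of the sample mean. We give a short, self-contained proof of both statements. Comparing the Fr{\'e}chet mean with its own scalar multiples replaces the matrix optimization by a quadratic in one real variable. The two biases are then ordered by the inequality $\log x\leq x-1,$ with no analysis of the digamma function. A separate argument shows that the Riemannian risks are ordered in the same way, in every dimension and for every $N\geq 2.$
\end{abstract}

\section{Introduction}
This letter gives an elementary treatment of the intrinsic bias incurred when complex covariance matrix estimates are pooled, either by their sample Fr{\'e}chet mean or by their sample mean. Intrinsic bias and Riemannian risk are the analogues of squared bias and mean square error (MSE) for a parameter lying on a Riemannian manifold \cite{GarciaOller06,OllerCorcuera95}.

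Smith \cite{Smith05} computed the bias of a single Wishart matrix. Zhuang and Walden \cite[Theorem~1]{ZW} showed that the Fr{\'e}chet mean $\hP$ of $N$ such matrices has the same bias as one of them, and deduced that the sample mean does better. Theirs is the only earlier proof for general $N$ known to us. With identity covariance, it first shows that $E\{\log\hP\}$ is a scalar matrix, by separate arguments for the diagonal and off-diagonal entries. It then imports the value of $E\{\log|\hP|\}$ from a longer study \cite[p.~4560]{ZW17}. Lastly it orders the two biases using the recurrence, the monotonicity and a logarithmic bound for the digamma function.

Our contribution is to shorten this route and make it self-contained. We keep the idea from \cite{ZW} of using symmetry to reduce the problem to a trace, but apply it once, without coordinates. The imported result is replaced by the minimization of a scalar quadratic and the base-times-height formula for a volume. The digamma analysis is removed: the two estimators are compared directly on the same sample. No gradient on the manifold, matrix equation for $\hP$ or Wishart density is needed. We also verify that the expectations exist.

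The ingredients are classical. The determinant identity \eqref{eq:det} below is a known property of the Fr{\'e}chet mean (e.g., \cite{Arsigny07,LimPalfia12}), and our derivation of it reflects the standard splitting of the manifold into a line and the matrices of unit determinant (e.g., \cite[Sec.~5]{NielsenOkamura26}). The factorization of a Wishart determinant goes back to Bartlett \cite{Bartlett33}, and in the complex case to Goodman \cite{Goodman63}. Unitary invariance of intrinsic averages of Wishart matrices is also exploited in \cite{ChauvonSachs}. Each of these facts is proved here in the form required.

The risk comparison in \cite{ZW} is asymptotic in $N,$ apart from the scalar case, where it rests on a plot. Section~\ref{sec:risk}, which is not used for the bias results, proves it in all dimensions for every $N\geq2.$

\section{Preliminaries}

\subsection{Complex Wishart matrices}
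Write $\pdH$ for the $p\times p$ positive definite Hermitian matrices, $|\cdot|$ for the determinant of a matrix and $\|\cdot\|_\Fr$ for its Frobenius norm. Fix integers $K\geq p\geq1$ and $N\geq1.$ Let $\bX_1,\ldots,\bX_N$ be $p\times K$ matrices whose $KN$ columns are independent, zero-mean, circular complex-Gaussian vectors with covariance $\bSigma\in\pdH.$ The data are
\[
\bS_j=\bX_j\bX_j^H/K,\qquad j=1,\ldots,N,
\]
so the $K\bS_j$ are independent ${\cal W}_p^C(K,\bSigma)$ matrices, almost surely in $\pdH.$ With $\bX=[\bX_1,\ldots,\bX_N],$ the sample mean is
\begin{equation}\label{eq:pool}
\mS=\frac1N\sum_{j=1}^N\bS_j=\frac{\bX\bX^H}{KN}.
\end{equation}

\subsection{Riemannian distance}
The distance associated with the norm $\|\bA\|_\bP=\|\bP^{-1/2}\bA\bP^{-1/2}\|_\Fr$ on the tangent space at $\bP\in\pdH$ is given by
\begin{equation}\label{eq:dist}
d_g^2(\bP,\bS)=\sum_{i=1}^p\log^2\lambda_i(\bP^{-1}\bS),
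\end{equation}
where the $\lambda_i(\cdot)$ are eigenvalues. In particular $d_g(\bI,\bS)=\|\log\bS\|_\Fr.$

\subsection{Fr{\'e}chet mean}
As in \cite{ZW}, the sample Fr{\'e}chet mean $\hP$ is the unique minimizer over $\pdH$ of
\[
F(\bP)=\frac1N\sum_{j=1}^N d_g^2(\bP,\bS_j);
\]
see \cite[Ch.~6]{Bhatia07} for this standard construction. For invertible $\bL,$ applying $\bA\mapsto\bL\bA\bL^H$ to both arguments of \eqref{eq:dist} does not change the eigenvalues there. Hence $\hP$ is {\it equivariant}: the data $\bL\bS_j\bL^H$ have Fr{\'e}chet mean $\bL\hP\bL^H.$ The sample mean is equivariant too.

\section{Intrinsic Bias and MSE}
Let $\Lmap_\bSigma(\bT)=\bSigma^{1/2}\log(\bSigma^{-1/2}\bT\bSigma^{-1/2})\bSigma^{1/2}.$

\begin{definition}\cite{GarciaOller06,OllerCorcuera95,ZW}
An estimator $\bT$ of $\bSigma$ has intrinsic bias and Riemannian risk
\begin{align*}
\ibias(\bT)&=\|E\{\Lmap_\bSigma(\bT)\}\|_\bSigma^2,\\
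\Rr(\bT)&=E\{\|\Lmap_\bSigma(\bT)\|_\bSigma^2\}.
\end{align*}
\end{definition}

\begin{remark}\label{rem:white}
For $\bT=\hP$ or $\mS,$ equivariance makes $\bSigma^{-1/2}\bT\bSigma^{-1/2}$ the same estimator computed from data with covariance $\bI.$ So in all proofs we may, and do, take $\bSigma=\bI.$ Then $\ibias(\bT)=\|E\{\log\bT\}\|_\Fr^2$ and $\Rr(\bT)=E\|\log\bT\|_\Fr^2.$\hfill$\square$
\end{remark}

\section{Intrinsic Bias of the Two Means}

\subsection{The Sample Fr{\'e}chet Mean}
With $\psi=\Gamma'/\Gamma,$ put
\[
a_0(K)=\frac1p\sum_{i=1}^p\psi(K-i+1)-\log K.
\]
This is the constant written $\log(a)$ in \cite[Theorem~1]{ZW}.

\begin{theorem}\label{thm:main}
For all $K\geq p,$ $N\geq1$ and $\bSigma\in\pdH,$
\[
E\{\Lmap_\bSigma(\hP)\}=a_0(K)\bSigma,\quad \ibias(\hP)=p\,a_0^2(K).
\]
\end{theorem}

\begin{IEEEproof}
{\it Scaling.} Multiplying $\bP$ by $e^t$ subtracts $t$ from each logarithm in \eqref{eq:dist}, and these logarithms sum to $\log|\bS|-\log|\bP|.$ Therefore
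\[
F(e^t\hP)-F(\hP)=pt^2+2t\Big(\log|\hP|-\frac1N\sum_{j}\log|\bS_j|\Big).
\]
The left side is nonnegative for all real $t,$ so the linear term vanishes:
\begin{equation}\label{eq:det}
\log|\hP|=\frac1N\sum_{j=1}^N\log|\bS_j|.
\end{equation}

{\it Volume.} By Gram--Schmidt, $|\bX_1\bX_1^H|=G_1\cdots G_p,$ where $G_i$ is the squared distance from row $i$ of $\bX_1$ to the span of the earlier rows. Given those rows, $G_i$ is the squared length of a standard complex-Gaussian vector in their orthogonal complement, which has dimension $m=K-i+1.$ So $G_i$ has the gamma density $x^{m-1}e^{-x}/\Gamma(m),$ and $E\{\log G_i\}=\Gamma'(m)/\Gamma(m).$ With \eqref{eq:det} this gives
\begin{equation}\label{eq:Edet}
E\{\log|\hP|\}=E\{\log|\bS_1|\}=p\,a_0(K).
\end{equation}

{\it Rotation.} Let $\bB=E\{\log\hP\},$ which exists by Remark~\ref{rem:int} below. For unitary $\bU,$ the matrix $\bU\bX$ is distributed as $\bX,$ so by equivariance $\bU\hP\bU^H$ is distributed as $\hP.$ Thus $\bU\bB\bU^H=\bB$ for every unitary $\bU,$ and $\bB$ is a multiple of $\bI.$ Its trace is \eqref{eq:Edet}, so $\bB=a_0(K)\bI.$
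\end{IEEEproof}

\begin{remark}\label{rem:int}
Since $F(\hP)\leq F(\bI),$ some $j$ has $d_g(\hP,\bS_j)\leq d_g(\bI,\bS_j).$ The triangle inequality, followed by the scalar bound $\pm\log x\leq x-\log x,$ gives
\[
\|\log\hP\|_\Fr\leq2\max_j\|\log\bS_j\|_\Fr\leq2\max_j\,(\tr\bS_j-\log|\bS_j|).
\]
Here $\tr(K\bS_j)$ is a gamma variable and $\log|K\bS_j|$ is a sum of logarithms of gamma variables. Hence $E\|\log\hP\|_\Fr^2<\infty.$\hfill$\square$
\end{remark}

\subsection{The Sample Mean}
By \eqref{eq:pool}, $\mS$ is a single data matrix with $KN$ degrees of freedom, and a single matrix is its own Fr{\'e}chet mean. So Remark~\ref{rem:int} applies to it, and \eqref{eq:Edet} and Theorem~\ref{thm:main} give
\begin{equation}\label{eq:mean}
E\{\log|\mS|\}=p\,a_0(KN),\quad \ibias(\mS)=p\,a_0^2(KN),
\end{equation}
the first for $\bSigma=\bI$ and the second for every $\bSigma.$

\section{Comparisons}

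\subsection{Intrinsic Bias}
\begin{theorem}\label{thm:bias}
If $N\geq2,$ then $a_0(K)<a_0(KN)<0.$ Consequently $\ibias(\hP)>\ibias(\mS).$
\end{theorem}

\begin{IEEEproof}
Summing $\log x\leq x-1$ over the eigenvalues of $\bA\in\pdH$ gives
\begin{equation}\label{eq:log}
\log|\bA|\leq\tr\bA-p,
\end{equation}
with equality only for $\bA=\bI.$ The matrices $\mS^{-1/2}\bS_j\mS^{-1/2}$ have average $\bI,$ and almost surely they are not all equal. Averaging \eqref{eq:log} over them and using \eqref{eq:det} shows that $\log|\hP|<\log|\mS|$ almost surely. Also $\mS\neq\bI$ almost surely, so by \eqref{eq:log} again,
\[
E\{\log|\hP|\}<E\{\log|\mS|\}<E\{\tr\mS\}-p=0.
\]
The first two expectations are $p\,a_0(K)$ and $p\,a_0(KN).$
\end{IEEEproof}

This completes the proof of the bias results of \cite{ZW}.

\subsection{Riemannian Risk}\label{sec:risk}
For the risk we quote one geometric fact, the exponential metric increasing property \cite[Theorem~6.1.4]{Bhatia07}: for $\bA,\bB\in\pdH,$
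\begin{equation}\label{eq:emi}
d_g(\bA,\bB)\geq\|\log\bA-\log\bB\|_\Fr.
\end{equation}
The argument is in the spirit of Rao--Blackwell conditioning on $\mS,$ which was applied to the harmonic mean of Wishart matrices in \cite{Lodhia19}. Its first step is a classical independence property (cf.~\cite{OlkinRubin64}), whose proof we include.

\begin{theorem}\label{thm:risk}
For all $K\geq p,$ $N\geq2$ and $\bSigma\in\pdH,$
\[
\Rr(\hP)-\Rr(\mS)\geq\ibias(\hP)-\ibias(\mS)>0.
\]
\end{theorem}

\begin{IEEEproof}
We first show that $\bV=\mS^{-1/2}\hP\mS^{-1/2}$ is independent of $\mS.$ The matrix $\bQ=(\bX\bX^H)^{-1/2}\bX$ has orthonormal rows. Split it into blocks $\bQ_j$ in the same way as $\bX.$ By equivariance $\bV$ is the Fr{\'e}chet mean of the matrices $N\bQ_j\bQ_j^H,$ so it is a function of $\bQ.$ Let $\bW$ be a Haar-distributed unitary matrix of order $KN,$ independent of $\bX.$ Since $\bX\bW$ is distributed as $\bX,$ the pair $(\mS,\bQ\bW)$ is distributed as $(\mS,\bQ).$ Given $\bX,$ the matrix $\bQ\bW$ is distributed as the first $p$ rows of $\bW,$ whatever the value of $\bX.$ Hence $\bQ,$ and with it $\bV,$ is independent of $\mS.$

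Now put $\bZ=\log\bV+\log\mS.$ Both terms are square integrable, by Remark~\ref{rem:int} and the triangle inequality for $\|\log\bV\|_\Fr=d_g(\mS,\hP).$ Invariance of $d_g$ and \eqref{eq:emi} give
\[
d_g(\hP,\bI)=d_g(\bV,\mS^{-1})\geq\|\bZ\|_\Fr.
\]
Writing $\var\{\bZ\}=E\|\bZ-E\{\bZ\}\|_\Fr^2,$ we obtain
\begin{equation}\label{eq:split}
\Rr(\hP)\geq\|E\{\bZ\}\|_\Fr^2+\var\{\bZ\}.
\end{equation}
Since $\tr\bZ=\log|\hP|,$ the Cauchy--Schwarz inequality and \eqref{eq:Edet} yield
\[
\|E\{\bZ\}\|_\Fr^2\geq(\tr E\{\bZ\})^2/p=p\,a_0^2(K)=\ibias(\hP).
\]
Variances of independent terms add, so
\[
\var\{\bZ\}\geq\var\{\log\mS\}=\Rr(\mS)-\ibias(\mS).
\]
Substituting these two bounds in \eqref{eq:split} proves the first inequality. The second is Theorem~\ref{thm:bias}.
\end{IEEEproof}

\begin{remark}
The case $p=1$ is the inequality observed graphically in \cite{ZW}. Moreover $a_0(KN)\to0$ as $N\to\infty,$ because $\psi(x)-\log x\to0.$ Hence
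\[
\liminf_{N\to\infty}\,[\Rr(\hP)-\Rr(\mS)]\geq p\,a_0^2(K)>0,
\]
which recovers the asymptotic comparison made there.\hfill$\square$
\end{remark}

\section{Conclusions}
The intrinsic bias of the sample Fr{\'e}chet mean is determined by a scalar quadratic, a Gram--Schmidt factorization and unitary symmetry. The inequality $\log x\leq x-1$ then shows that the sample mean is less biased. With one standard inequality for the Riemannian distance, the same calculation shows that the advantage of the sample mean in Riemannian risk is at least its advantage in intrinsic bias, for every dimension and every $N\geq2.$

\end{document}
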